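# A Short Proof of the Sublinear Time Bounds for Ulam Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Nguyen (SODA'10) showed that the edit distance $R$ between two non-repetitive strings of length $d$ can be approximated within a constant factor, with probability 2/3, in time $\tilde O(d/R+\sqrt d)$. We give a short proof of this theorem using a new algorithm. It assigns a shift to each dyadic interval, and samples positions until it finds one where the shifts are inconsistent or the symbols mismatch. The only outside tool in its analysis is Hoeffding's inequality. We also include a short proof of the matching lower bound, for permutations and for binary strings, when $R$ is between 1 and a small constant times $d$.

## 1 Introduction

For strings $A$ and $B$, the edit distance $\mathrm{ed}(A,B)$ counts the fewest insertions, deletions and substitutions that turn $A$ into $B$. A string is *non-repetitive* if its symbols are distinct, and edit distance between such strings is called *Ulam distance*. This special case isolates one obstacle to estimating edit distance quickly: an algorithm that reads a symbol of $A$ does not know where to look for it in $B$.

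Andoni and Nguyen [AN10] determined, up to logarithmic factors, the time needed to approximate Ulam distance within a constant. We give a simpler proof of their main theorem. An *$\alpha$-approximation* of $R$ is a number in $[R/\alpha,\alpha R]$, and $d/R$ is read as $d$ when $R=0$.

**Theorem 1.1. (Upper bound)** *There is a randomized algorithm that, given non-repetitive strings $A,B\in\Sigma^d$, with probability at least $2/3$ outputs a $160$-approximation of $R=\mathrm{ed}(A,B)$ within $O((d/R+\sqrt d)\log^3 d)$ time. The algorithm is not given $R$. The same bound holds for its expected running time.*

For completeness we also prove their lower bound, in the following form.

**Theorem 1.2. (Lower bound)** *For every $\alpha>1$ there is a constant $C$ such that the following holds for all integers $1\le R\le d/C$. Suppose an algorithm reads at most $q$ symbols and, on every pair of permutations of $d$ letters at distance between $R$ and $CR$, outputs an $\alpha$-approximation of the distance with probability at least $2/3$. Then $q=\Omega_\alpha(d/R+\sqrt d)$. The same holds for binary strings of length $d$.*

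The algorithm of [AN10] improved on the $\tilde O(d/\sqrt R)$ bound of [AIK09]. It guesses $R$, cuts the strings at points of a longest common subsequence, and runs a tester for sums of Ulam distances. That tester calls a gap tester, which rests on a characterization of Ulam distance by inversions and on a further local test.

Naumovitz, Saks and Seshadhri [NSS17] obtained a $(1+\epsilon)$-approximation in time $\tilde O(d/R+\sqrt d)$ for constant $\epsilon$, using a hierarchy of nine procedures (see the account in [LS20]). We do not recover that sharper guarantee. Kociumaka and Saha [KS20] simplified parts of this scheme for strings without long periodic substrings, but their running time has an additional term at least quadratic in the distance threshold. The recent quantum algorithm of [ACG26] follows the alignment and product-testing framework of [AN10].

Our proof needs no guess of $R$, no decomposition into a sum of distances, no gap tester, and no counting of inversions.

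### 1.1 Overview of techniques

**Upper bound.** We define a test on single positions of $A$ that between $R/2$ and $16R$ positions fail, with high probability. The waiting time for the first failure among random positions then determines $R$ up to a constant.

The test uses a *shift* for each dyadic interval $I$, which estimates how far the symbols of $A[I]$ have moved in $B$. We compute it by looking for equal symbols near the shift of the parent interval, and taking the median offset. A position passes if its own shift leads to an equal symbol of $B$, and agrees at every scale with the shifts of nearby intervals.

Whatever the shifts are, the passing positions form a common subsequence, so at least $R/2$ positions fail. Conversely, with high probability a position fails only if it is next to or inside an interval that is dense in edits. There are at most $16R$ such positions.

Shifts are computed only when needed. Outside the dense intervals, a shift costs about $1+\sqrt f$, where $f$ is the number of edits in the parent interval. One application of Cauchy–Schwarz bounds the cost of each level by $\tilde O(d/R+\sqrt d)$.

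**Lower bound.** We use the block construction of [AN10], which builds on the random rotations of [BEK+03]. One coupling gives both terms of the bound, for both kinds of strings.

**Earlier ideas.** The birthday search with a doubling radius, and its accounting by Cauchy–Schwarz, come from the procedure PartialAlign of [AN10]. That procedure scans from left to right at one scale and only prepares the input for later testers. Here the search runs from the top down through all scales, which makes those testers unnecessary. Trees of intervals with shifts appear in [AKO10, BCFN22]. Local tests whose passing positions are automatically in order go back to [EKK+00]. Charging failures to intervals dense in errors is in the spirit of [ACCL07, GJKK07, AIK09].

## 2 Preliminaries and Notation

Positions start at 0, and intervals are sets of integers. Reading a symbol or comparing two symbols in a fixed order on $\Sigma$ takes unit time. A position outside a string matches nothing. We use two standard facts.

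**Fact 2.1. (Hoeffding [Hoe63])** *A sum of $T$ independent $\{0,1\}$ variables exceeds its mean by at least $\epsilon T$ with probability at most $e^{-2\epsilon^2T}$. The same bound holds for falling below the mean by at least $\epsilon T$.*

**Fact 2.2.** *If $|A|=|B|$, then $\mathrm{ed}(A[P],B[P])\le \mathrm{ed}(A,B)$ for every interval $P$ of positions.*

*Proof.* Cut an optimal alignment into three pieces, so that the middle one aligns $A[P]$ with some substring $B[P']$. The left ends of $P$ and $P'$ differ by at most the cost of the first piece. As $|A|=|B|$, their right ends differ by at most the cost of the last piece. These two costs pay for turning $B[P']$ into $B[P]$. ∎

In particular, appending the same fresh symbols to both strings preserves their distance. So in Sections 3 and 4 we assume that $d\ge2$ is a power of two.

**Nodes.** A *node* is a dyadic interval $I=[x,x+t)\subseteq[0,d)$, meaning that $t$ is a power of two dividing $x$. The nodes form a binary tree with root $[0,d)$. Write $p(I)$ for the parent of $I$, with the root counted as its own parent. Put
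$$I^*=[x-t,\,x+t).$$
If $I\subseteq H$ are nodes, then $I^*\subseteq H^*$. Each position lies in $I^*$ for at most two nodes $I$ of each length.

**Charges.** The remaining notation is used only in the analysis. Fix an optimal alignment of $A$ with $B$. A position $u$ of $A$ is *kept* if it is neither deleted nor substituted. It is then aligned with its *partner* $u+\delta(u)$ in $B$, and we call $\delta(u)$ its *displacement*.

Charge each deletion or substitution to its position in $A$. Charge each insertion to the preceding position of $A$, or to position 0 if there is none. Let $c(P)$ be the total charge on $P$, so that $c([0,d))=R$. Displacements change only through insertions and deletions. Hence, for kept positions $u,u'$ in an interval $P$,
$$|\delta(u)|\le R\qquad\text{and}\qquad|\delta(u)-\delta(u')|\le c(P).\tag{1}$$

A node $I$ is *light* if $c(I)\le|I|/8$, and *heavy* otherwise. At least $7/8$ of the positions of a light node are kept. A node is *clean* if it and all its ancestors are light. The maximal heavy nodes are disjoint, so
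$$\text{the maximal heavy nodes have total length at most }8R.\tag{2}$$

## 3 Distance Estimation for Ulam Distance

Figures 1 and 2 give the whole algorithm. The value Shift($I$) is computed on the first request and stored in a search tree. We denote it by $s_I$, and write $s_u$ for $s_{\{u\}}$.

> **Procedure UlamEstimate($A,B$)**
> 1. For $N\leftarrow1$ to $10d$: pick $u\in[0,d)$ uniformly, and if Test($u$) fails, return $d/N$.
> 2. Return 0.
>
> **Procedure Test($u$)**
> 1. Fail if $A[u]\ne B[u+s_u]$.
> 2. Fail if $|s_u-s_I|>|I|/4$ for some node $I$ with $u\in I^*$.
> 3. Otherwise pass.

*Figure 1: The estimator and the test for one position.*

> **Procedure Shift($I$)**
> 1. Set $s\leftarrow0$ if $I$ is the root, and $s\leftarrow$ Shift($p(I)$) otherwise.
> 2. For $k\leftarrow1,2,4,\dots$ while $k^2\le|I|$: run Probe($I,s,k$) independently $T$ times. If at least $T/3$ runs return a value, return the lower median of these values.
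> 3. Return $s$.
>
> **Procedure Probe($I,s,k$)**
> 1. Split $I$ into blocks of length $k$, and pick one block $J=[y,y+k)$ uniformly.
> 2. Draw $4k$ independent uniform positions from $W=[y+s-2k^2,\ y+s+2k^2)$.
> 3. If $A[u]=B[v]$ for some $u\in J$ and some drawn $v$, return $v-u$ for the first such $v$. Otherwise return nothing.

*Figure 2: Computing the shifts. Here $T=\lceil288\ln(80d^3)\rceil$.*

For the analysis, imagine that the coins of all calls to Shift are tossed in advance. They determine every $s_I$, and hence the number $F$ of positions that fail the test. The positions sampled by UlamEstimate are independent of these coins. We prove the following two lemmas in Section 4.

**Lemma 3.1. (Test)** *Always $F\ge R/2$. With probability at least $19/20$, also $F\le16R$.*

**Lemma 3.2. (Running time)** *The expected running time of UlamEstimate is $O((d/R+\sqrt d)\log^3d)$.*

*Proof of Theorem 1.1.* Fix shifts for which $R/2\le F\le16R$. If $R=0$, no position fails and the output is 0.

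Otherwise $F\ge1$. In an unlimited sequence of samples, the index $N$ of the first failure is geometric with mean $d/F$. Markov's inequality gives $\Pr[N>10d/F]\le1/10$, and a union bound gives $\Pr[N<d/(10F)]\le1/10$. Outside these two events we have $N\le10d$, and the output is
$$d/N\in[F/10,\,10F]\subseteq[R/20,\,160R].$$

The running time exceeds 20 times its expectation with probability at most $1/20$. The total probability of error is therefore at most $1/20+1/10+1/10+1/20<1/3$. ∎

### 3.1 Computing the Shifts

Call a probe *false* if it returns a value $v-u$ with $u$ not kept. Since $B$ is non-repetitive, a value returned by any other probe is the displacement of a kept position of $I$.

**Lemma 3.3. (Probe)** *Let $I$ be light. For any $s$, Probe($I,s,k$) is false with probability at most $1/8$. If $|\delta(u)-s|\le k^2$ for all kept $u\in I$, it returns a value with probability at least $7/16$.*

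*Proof.* Let $g$ be the number of kept positions in $J$, so that $\mathbb E[g]\ge7k/8$. Condition on $J$.

The symbols at the other $k-g$ positions of $J$ occur at no more than $k-g$ positions of $B$. One of these is drawn with probability at most $4k\cdot(k-g)/(4k^2)=1-g/k$.

Under the hypothesis on $s$, the partners of all $g$ kept positions lie in $W$. One of them is drawn with probability
$$1-\Big(1-\frac g{4k^2}\Big)^{4k}\ge1-e^{-g/k}\ge\frac g{2k}.$$
Averaging over $J$ gives both claims. ∎

Let $k_I$ be the last value of $k$ tried by Shift($I$). Always $k_I^2\le|I|$.

**Lemma 3.4. (Shift)** *With probability at least $1-1/(20d)$, every clean node $I$ has the following properties.*

- *(i) The shift $s_I$ lies between the smallest and the largest displacement of a kept position of $I$.*
- *(ii) $k_I^2\le1+4c(p(I))$.*

*Proof.* Let $I$ be clean. Fix the coins of its proper ancestors, and suppose that its parent satisfies (i), unless $I$ is the root. Put $f=c(p(I))$. As $p(I)$ is light, $f\le|I|/4$. By (1), the starting value $s$ satisfies $|\delta(u)-s|\le f$ for all kept $u\in I$.

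Let $K$ be the least power of two with $K^2\ge f$. Either $K=1$ or $K^2<4f$. Hence $K^2\le|I|$ and $K^2\le1+4f$.

Consider the batches of $T$ probes for $k=1,2,4,\dots,K$, whether or not the loop reaches them. By Lemma 3.3 and Fact 2.1 with $\epsilon=1/24$, each of the following fails with probability at most $e^{-T/288}$:

- a given batch has fewer than $T/6$ false probes;
- the batch for $K$ returns at least $T/3$ values.

Suppose that all of these events occur. Then the loop stops at some $k\le K$, which gives (ii). More than half of the values in the last batch are displacements of kept positions of $I$, so their median satisfies (i).

There are fewer than $2d$ nodes, with at most $2d$ events each. A union bound over the choice of a highest clean node violating (i) or (ii) bounds the probability of failure by $4d^2e^{-T/288}\le1/(20d)$. ∎

Let $\mathcal E$ denote the event of Lemma 3.4.

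## 4 Analysis of the Test

*Proof of Lemma 3.1.* We first show that $F\ge R/2$. Let $u<u'$ both pass, and let $t$ be the power of two with $t/2<u'-u\le t$. The node $I$ of length $t$ containing $u'$ has $u,u'\in I^*$. Therefore
$$|s_u-s_{u'}|\le|s_u-s_I|+|s_I-s_{u'}|\le t/2<u'-u,$$
and so $u+s_u<u'+s_{u'}$. Thus $u\mapsto u+s_u$ is increasing on the passing positions, and it matches equal symbols. This gives a common subsequence of length $d-F$, whence $R\le2F$.

Now assume $\mathcal E$. By (2), the sets $H^*$, for $H$ a maximal heavy node, cover at most $16R$ positions. We show that every position $u$ outside these sets passes.

Every node $I$ with $u\in I^*$ is clean, since otherwise $I$ lies in a maximal heavy node $H$ and $u\in I^*\subseteq H^*$. In particular $\{u\}$ is clean. So $u$ is kept, and $s_u=\delta(u)$ by (i). Hence $u$ passes step 1.

For step 2, let $u\in I^*$, and let $I'$ be the node of length $|I|$ containing $u$. It is either $I$ or the left neighbor of $I$, and both $I$ and $I'$ are light. By (1), every kept position of $I$ has displacement within $c(I\cup I')\le|I|/4$ of $\delta(u)$. By (i), the same is true of $s_I$. ∎

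### 4.1 Running Time

*Proof of Lemma 3.2.* A probe takes $O(k\log d)$ time: sort $A[J]$ and look up each drawn symbol. So Shift($I$) takes $O(k_I\log^2d)$ time, apart from its recursive call. Each round of UlamEstimate takes $O(\log^2d)$ time, apart from computing new shifts.

Since $k_I\le|I|$, the total time is always $O(d\log^3d)$. This settles the case $R=0$. It also shows that the complement of $\mathcal E$ contributes $O(\log^3d)$ to the expectation. So let $R\ge1$, and fix coins for which $\mathcal E$ holds.

The expected number of rounds is at most $d/F\le2d/R$. The set of nodes $I$ with $u\in I^*$ is closed under taking parents, so Shift($I$) is computed only if some round samples a position of $I^*$. A round that is reached does so with probability at most $2|I|/d$. Summing over rounds, a node of length $t$ is computed with probability at most $\min(1,4t/R)$.

Consider the $d/t$ nodes of length $t$. For the clean ones use (ii), noting that each parent is counted at most twice. The others lie inside heavy nodes, so for them use $k_I^2\le|I|$ and (2). This gives
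$$\sum_{|I|=t}k_I^2\le\Big(\frac dt+8R\Big)+8R.$$
By Cauchy–Schwarz,
$$\sum_{|I|=t}k_I\le\sqrt{\frac dt\Big(\frac dt+16R\Big)}\le\frac dt+4\sqrt{\frac{dR}t}.$$
Since $\min(1,4t/R)$ is at most both $4t/R$ and $2\sqrt{t/R}$, the expected sum of $k_I$ over the computed nodes of length $t$ is at most
$$\frac{4t}R\cdot\frac dt+2\sqrt{\frac tR}\cdot4\sqrt{\frac{dR}t}=\frac{4d}R+8\sqrt d.$$
Summing over the $1+\log_2d$ lengths proves the lemma. ∎

This completes the proof of Theorem 1.1.

## 5 Lower Bound: Proof of Theorem 1.2

Set $\lambda=\lceil80\alpha^2\rceil$ and $C=6\lambda$, and put
$$h=\lambda R,\qquad\ell=3h,\qquad b=\lfloor(d-2R)/\ell\rfloor,\qquad r=\lceil R/b\rceil.$$
Since $d\ge2\ell$, we have $b\ge1$ and $b\ge d/(4\ell)$. Also $r\le R\le h$.

**The distributions.** Let
$$A=X\,Y\,A_1\cdots A_b\,Z,\qquad B=Y\,X\,B_1\cdots B_b\,Z.$$
Here $X$ and $Y$ are fixed strings of length $R$ with no common letter, and $Z$ is fixed padding. The blocks $A_i$ are independent and have length $\ell$. For permutations, the pieces of $A$ use disjoint sets of letters, and $A_i$ is a uniform ordering of its set. For binary strings, $X=0^R$, $Y=1^R$, and $A_i$ is uniform.

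Each $B_i$ is a rotation of $A_i$, namely $B_i[j]=A_i[(j+t_i)\bmod\ell]$. In the distribution $\mu_0$, the $t_i$ are independent and uniform in $[0,r)$. For $1\le i\le b$, the distribution $\mu_i$ differs only in that $t_i$ is uniform in $[h,h+r)$.

**Distances.** Fact 2.2, applied to the first $R$ positions, gives $\mathrm{ed}(A,B)\ge R$ in every case. Under $\mu_0$ the distance is at most $2R+2b(r-1)\le4R$. Under $\mu_i$ it is at most $4R+\ell\le CR$.

Under $\mu_i$, the length-$h$ prefixes of $A_i$ and $B_i$ come from disjoint parts of $A_i$. For permutations they are at distance $h$. For binary strings they are independent and uniform. Distance at most $j=\lfloor h/20\rfloor$ would then give a common subsequence of length $h-j$, which has probability at most
$$\binom hj^2\,2^{j-h}\le2^{(2H_2(1/20)+1/20-1)h}\le2^{-h/3}<0.01,$$
where $H_2$ is the binary entropy function. By Fact 2.2, under $\mu_i$ we have $\mathrm{ed}(A,B)>h/20\ge4\alpha^2R$ with probability at least $0.99$.

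So the probability that the algorithm outputs at most $4\alpha R$ is at least $2/3$ under $\mu_0$, and at most $1/3+0.01$ under each $\mu_i$. These differ by more than $0.3$.

**The coupling.** Assume that no position is read twice. Choose $i$ such that, under $\mu_0$, the expected number of reads in block $i$ (that is, in $A_i$ or $B_i$) is at most $q/b$. Let $m=\sqrt r/2$. Call a position of $A_i$ and a position of $B_i$ *twins* if the rotation identifies them.

In an *ideal run*, successive reads in block $i$ are answered by successive symbols of a fresh copy of $A_i$. The run is cut off if it attempts more than $m$ such reads. It does not depend on $t_i$. Its reads form at most $m^2/4$ pairs of a position in $A_i$ and a position in $B_i$, and each pair are twins for at most one value of $t_i$. So under either distribution of $t_i$, the ideal run reads twins with probability at most $m^2/(4r)=1/16$.

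Until it completes a pair of twins, a real run sees distinct entries of $A_i$. These entries are independent bits or the entries of a uniform permutation, so the answers have the same law as in the ideal run. We may therefore couple a run under $\mu_0$ and a run under $\mu_i$ to one ideal run, sharing the algorithm's coins and all other blocks. Each real run follows the ideal one until twins are read or the cutoff is reached.

The two outputs can differ only if the ideal run reads twins for one of the two rotations, or the run under $\mu_0$ makes more than $m$ reads in block $i$. By Markov's inequality,
$$0.3\le\frac1{16}+\frac1{16}+\frac q{bm}.$$
Hence $q\ge b\sqrt r/12$. Finally, $b\sqrt r\ge\max(b,\sqrt{bR})$ and $b\ge d/(12\lambda R)$, so $q=\Omega_\alpha(d/R+\sqrt d)$. ∎

## References

[ACCL07] N. Ailon, B. Chazelle, S. Comandur, and D. Liu. Estimating the distance to a monotone function. *Random Structures and Algorithms*, 31:371–383, 2007.

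[ACG26] S. Arunachalam, Y. Chen, and A. S. Gilani. Quantum query complexity beyond the worst case. arXiv:2609.35580, 2026.

[AIK09] A. Andoni, P. Indyk, and R. Krauthgamer. Overcoming the $\ell_1$ non-embeddability barrier: Algorithms for product metrics. In *SODA*, 2009.

[AKO10] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

[AN10] A. Andoni and H. L. Nguyen. Near-optimal sublinear time algorithms for Ulam distance. In *SODA*, 2010.

[BCFN22] K. Bringmann, A. Cassis, N. Fischer, and V. Nakos. Almost-optimal sublinear-time edit distance in the low distance regime. arXiv:2202.08066, 2022.

[BEK+03] T. Batu, F. Ergün, J. Kilian, A. Magen, S. Raskhodnikova, R. Rubinfeld, and R. Sami. A sublinear algorithm for weakly approximating edit distance. In *STOC*, 2003.

[EKK+00] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60:717–751, 2000.

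[GJKK07] P. Gopalan, T. S. Jayram, R. Krauthgamer, and R. Kumar. Estimating the sortedness of a data stream. In *SODA*, 2007.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[KS20] T. Kociumaka and B. Saha. Sublinear-time algorithms for computing & embedding gap edit distance. arXiv:2007.12762, 2020.

[LS20] F. Le Gall and S. Seddighin. Quantum meets fine-grained complexity: Sublinear time quantum algorithms for string problems. arXiv:2010.12122, 2020.

[NSS17] T. Naumovitz, M. Saks, and C. Seshadhri. Accurate and nearly optimal sublinear approximations to Ulam distance. In *SODA*, 2017.
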